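# Maximal Subadditive Extension with More Than One Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function that is subadditive on an interval around the origin extends to a subadditive function on the real line. As a result, the subadditive dual of a mixed-integer linear program (MILP) with one constraint can be posed on any such interval that contains its coefficients and right-hand side. We ask what happens with $m$ constraints, when the interval is replaced by a compact convex set $K$ with the origin in its interior. We show that a planar convex body has this *extension property* for every choice of interior origin if and only if it is centrally symmetric, and that for $m\ge3$, no such $K$ has it. We then study the least factor $\tau(K)$ such that subadditivity on $\tau(K)K$ guarantees an extension from $K$. We prove that $\sqrt m/100\le\tau(K)\le m$, where the upper bound is best possible for every $m$ and the lower bound is best possible up to the constant. When $K=-K$, the factor lies between $\beta/3$ and $\beta+1$, where $\beta$ is the vector balancing constant of $K$.

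## 1 Introduction

A feasible solution to the subadditive dual of a MILP must satisfy an inequality for every pair of right-hand sides, however far these are from the data of the problem. With a single constraint, most of these inequalities are unnecessary. Güzelsoy and Ralphs [2008] start from the interval spanned by the constraint coefficients and use *maximal subadditive extension* to pass from subadditivity on that interval to subadditivity on the whole line. In this paper, we ask which sets can play the role of that interval when there are several constraints. Recovering the value function from its restriction to a convex neighborhood of the origin that contains the columns is easy in any dimension, since every solution splits into small pieces. Our question is whether an *arbitrary* function that passes the subadditivity test on such a set must be the restriction of a subadditive function, and hence give a valid bound.

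The answer changes abruptly with the number $m$ of constraints. For $m=2$, every centrally symmetric convex body works, wherever the origin lies in its interior, and this characterizes central symmetry (Theorem 4). For $m\ge3$, no convex body with the origin in its interior works (Theorem 7). The test must then be carried out on a larger set. Dilation by the factor $m$ always suffices, and no smaller factor suffices for all bodies (Theorem 8). Every body requires a factor of order at least $\sqrt m$ (Theorem 11). For bodies symmetric about the origin, we determine the factor up to an absolute constant (Theorem 10).

Subadditive duality goes back to Johnson [1974], Jeroslow [1978, 1979] and Wolsey [1981]. For pure integer programs with non-negative data, it is classical that the dual can be posed on the box between the origin and the right-hand side. There, the origin is a vertex and no cancellation occurs. Extension from an interval $[0,h]$ was studied by Bruckner [1960] and Laatsch [1964]. For data of mixed sign, the Steinitz lemma, in the form due to Grinberg and Sevastyanov [1980], orders a sum of vectors so that the partial sums stay small. Eisenbrand and Weismantel [2020] used it to confine dynamic programs for integer programming to a small region, and Jansen and Rohwedder [2019] reduced the region by repeatedly halving a solution with a low-discrepancy coloring. Our two upper bounds on the dilation factor adapt the Grinberg–Sevastyanov and Jansen–Rohwedder arguments. An ordering with partial sums of norm $O(\sqrt m)$ in the Euclidean case was recently announced by OpenAI [2026]. Lower bounds for orderings do not apply to our problem, because subadditivity permits a sum to be bracketed in any way.

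The closest geometric results we know are those of Bárány and Jerónimo-Castro [2015] and Ambrus et al. [2016]. The case $k=2$ of Theorem 6 of the latter paper states that if two or more vectors in the unit ball of a normed plane have their sum in the ball, then so do two of them. In our terms, this settles planar bodies symmetric about the origin. The former paper characterizes symmetry about the origin by sums of three boundary points and shows by example that its planar theorems fail in $\mathbb R^3$. We allow an arbitrary center in the plane, and in higher dimensions we prove failure for every body.

## 2 Duality and Subadditive Extension

We consider a MILP with $m$ equality constraints and rational data, whose value function is

$$z(b)=\min\Big\{cx \;\Big|\; \sum_{j\in I\cup C}a_jx_j=b,\ x\in\mathbb Z_+^I\times\mathbb R_+^C\Big\}.\tag{P}$$

A real-valued function $F$ is *subadditive on* $W\subseteq\mathbb R^m$ if $F(u+v)\le F(u)+F(v)$ whenever $u,v,u+v\in W$. Suppose that $W$ contains $b$, the columns $a_j$ for $j\in I$, and a neighborhood of the origin. The *subadditive dual on $W$* is

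$$\begin{aligned}\max\quad&F(b)\\&F(a_j)\le c_j\quad j\in I,\\&\bar F(a_j)\le c_j\quad j\in C,\\&F(0)=0\text{ and }F\text{ is subadditive on }W,\end{aligned}\tag{D$_W$}$$

where $\bar F(d)=\limsup_{\delta\to0^+}F(\delta d)/\delta$. The usual dual is the case $W=\mathbb R^m$. If $z$ is real-valued, then its restriction to $W$ is feasible, so the optimal value is at least $z(b)$. The property at risk is weak duality.

We call a compact convex set $K\subset\mathbb R^m$ with the origin in its interior a *window*. A *$K$-partition* of $d$ is a finite nonempty family of vectors in $K$, with repetition allowed, whose sum is $d$. The *maximal subadditive extension* of $f$ from $K$ is defined, when it exists, by

$$f_S(d)=\inf\Big\{\sum_i f(\rho_i)\;\Big|\;(\rho_i)\text{ is a }K\text{-partition of }d\Big\}.\tag1$$

A *bracketing* of a family is a rooted binary tree whose leaves are the members of the family. Each node carries the sum of the leaves below it, and the bracketing is *in $W$* if all these sums belong to $W$. We say that a closed set $W\supseteq K$ *certifies* $K$ if every $K$-partition of every point of $K$ has a bracketing in $W$.

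**Theorem 1** *Let $K$ be a window and let $W\supseteq K$ be closed. The following are equivalent.*

*(i) $W$ certifies $K$.*

*(ii) Every $f$ that is subadditive on $W$ with $f(0)=0$ agrees on $K$ with a subadditive function $g:\mathbb R^m\to\mathbb R$.*

*(iii) For every instance of (P) with $b\in K$ and $a_j\in K$ for $j\in I$, we have $F(b)\le cx$ whenever $x$ is feasible for (P) and $F$ is feasible for (D$_W$).*

*When these hold, $f_S$ is the largest function $g$ in (ii). On the other hand, suppose that a $K$-partition of a point of $K$ has $k$ members and no bracketing in $W$. Then for every integer $L>k$, there is an instance as in (iii), with $k$ integer variables and $z$ real-valued, such that $z(b)\le k$ while $F(b)=L$ for a continuous piecewise-linear $F$ feasible for (D$_W$).*

**Proof.** *(i) implies (ii).* If $(\rho_i)$ is a $K$-partition of $d\in K$, then applying subadditivity at each node of a bracketing in $W$ gives $f(d)\le\sum_if(\rho_i)$. Hence $f_S=f$ on $K$. Every point has a $K$-partition, so $f_S<\infty$. Joining any partition of $d$ to a fixed partition of $-d$ gives a partition of $0$, whose value is at least $f(0)=0$. Hence $f_S>-\infty$. Joining partitions also shows that $f_S$ is subadditive. Any subadditive $g$ that agrees with $f$ on $K$ satisfies $g\le f_S$ by (1).

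*(ii) implies (iii).* Let $g$ be a subadditive function that agrees with $F$ on $K$, so that $\bar g=\bar F$. For $j\in I$, we have $g(x_ja_j)\le x_jg(a_j)\le c_jx_j$. For $j\in C$, letting $q\to\infty$ in $g(x_ja_j)\le q\,g(x_ja_j/q)$ gives $g(x_ja_j)\le c_jx_j$. Therefore $F(b)=g(b)\le cx$.

*(iii) implies (i).* It is enough to prove the last assertion of the theorem. A family has finitely many bracketings and $W$ is closed, so having no bracketing in $W$ is preserved by small perturbations. Scale the given family by a factor slightly below $1$, which moves its members and its sum into $\operatorname{int}K$. Then perturb it to rational vectors $a_1,\dots,a_k$, and let $A$ be the matrix with these columns and $b=A\mathbf 1$. Write $|x|=\sum_jx_j$. By avoiding finitely many proper subspaces of matrices, we can arrange that $Ax\ne b$ for all $x\in\mathbb Z_+^k$ with $|x|<L$ and $x\ne\mathbf1$.

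Let $\mathcal X$ consist of those $x\in\mathbb Z_+^k$ with $|x|<L$ that are zero, have an entry at least $2$, or are the incidence vector of a subfamily with a bracketing in $W$. Then $\mathcal X$ contains the unit vectors but not $\mathbf1$. Two bracketings of disjoint subfamilies can be joined at a new root, so

$$x,x'\in\mathcal X,\quad|x+x'|<L,\quad A(x+x')\in W\quad\Longrightarrow\quad x+x'\in\mathcal X.\tag2$$

Choose a positive integer $M$ so large that the following hold for all $x\in\mathbb Z_+^k$ with $|x|<L$. If $Ax\notin W$, then its $\ell_1$-distance from $W$ is at least $L/M$. If $x\neq\mathbf1$, then $\|b-Ax\|_1\ge L/M$. Define

$$F(d)=\min\Big\{L,\ \min_{x\in\mathcal X}\big(|x|+M\|d-Ax\|_1\big)\Big\}.$$

Then $F(0)=0$, $F(a_j)\le1$, $0\le F(d)\le M\|d\|_1$ and $F(b)=L$.

To check subadditivity, let $u,v,u+v\in W$. We may assume that $F(u)+F(v)<L$, so that the two values are attained at some $x,x'\in\mathcal X$. Then

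$$|x+x'|+M\|u+v-A(x+x')\|_1\le F(u)+F(v)<L.$$

By the choice of $M$, we have $A(x+x')\in W$. By (2), $x+x'\in\mathcal X$, and so $F(u+v)\le F(u)+F(v)$. Thus $F$ is feasible for (D$_W$) for the instance

$$\min\{|x|+M|y^+|+M|y^-| \mid Ax+y^+-y^-=b,\ x\in\mathbb Z_+^k,\ y^+,y^-\in\mathbb R_+^m\},$$

in which $x=\mathbf1$ gives a solution of value $k$. □

A window has the *extension property* if it certifies itself. To test for this, call a family of two or more vectors in a compact convex set $K$ *blocked* if no two of its members have their sum in $K$. For a linear functional $\ell$, let $h_K(\ell)=\max_{x\in K}\ell(x)$.

**Lemma 2**

*(i) A window $K$ has the extension property if and only if no blocked family has its sum in $K$.*

*(ii) For any two members $u,v$ of a blocked family, there is a linear functional $\ell$ with $\ell(u+v)>h_K(\ell)$. Every such $\ell$ satisfies $\ell(u)>0$ and $\ell(v)>0$.*

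**Proof.**

(i) A bracketing of two or more vectors has a pair of sibling leaves, so a blocked family has no bracketing in $K$. Conversely, if no blocked family has its sum in $K$, then we can bracket a $K$-partition of a point of $K$ by repeatedly merging a pair whose sum is in $K$.

(ii) The functional exists by separation, and the rest follows from $\ell(u),\ell(v)\le h_K(\ell)$. □

## 3 Two Constraints

In the plane, the extension property reduces to a condition on triples.

**Proposition 3** *A window $K\subset\mathbb R^2$ has the extension property if and only if no blocked triple contains the origin in its convex hull.*

**Proof.** Suppose that there is no such triple, and consider any blocked family. By Lemma 2(ii), any two members lie in a common open half-plane bounded by a line through the origin. By Carathéodory's theorem, the origin is therefore not in the convex hull of the family. Hence there are two members $u,v$ whose cone contains the whole family. A functional $\ell$ with $\ell(u+v)>h_K(\ell)$ is positive at $u$ and $v$, and so is non-negative at every member. Its value at the sum of the family thus exceeds $h_K(\ell)$, and Lemma 2(i) applies.

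Conversely, let $\rho_1,\rho_2,\rho_3$ be blocked and let $\sum_i\alpha_i\rho_i=0$ be a convex combination. By Lemma 2(ii), every $\alpha_i$ is positive, and the triple remains blocked if we lengthen each $\rho_i$ until it lies on $\partial K$. Do so, and adjust the $\alpha_i$ accordingly. Now $2\rho_i\notin K$ as well, so any family consisting of $k_i\geq1$ copies of each $\rho_i$ is blocked. By Dirichlet's approximation theorem, for each $\epsilon>0$ there are arbitrarily large integers $q$ such that each $q\alpha_i$ is within $\epsilon$ of an integer $k_i$. For small $\epsilon$ and large $q$, we have $k_i\ge1$ and $\sum_ik_i\rho_i\in K$. □

The interval used for one constraint need not be symmetric about the origin, but like every interval, it has a center of symmetry. This is the feature that matters in the plane.

**Theorem 4** *Let $K\subset\mathbb R^2$ be compact and convex with nonempty interior. Then $K-p$ has the extension property for every $p\in\operatorname{int}K$ if and only if $K$ is centrally symmetric.*

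**Proof.** We use two standard facts. First, if a square matrix $Q$ with positive off-diagonal entries has a positive null vector, then so does $Q^\top$. This is the Perron–Frobenius theorem applied to $Q+t\,\mathrm{Id}$ for large $t$. Second, the function

$$\phi(\ell)=h_K(\ell)-h_K(-\ell)$$

satisfies $\phi(t\ell)=t\phi(\ell)$ for all real $t$, and it equals $2\ell(q)$ for all $\ell$ exactly when $K=2q-K$. Hence $K$ is centrally symmetric if and only if

$$\sum_{i=1}^3h_K(\ell_i)=\sum_{i=1}^3h_K(-\ell_i)\quad\text{whenever }\ell_1+\ell_2+\ell_3=0.\tag3$$

Suppose that $K$ is centrally symmetric, and translate it so that $p=0$. If the extension property fails, then there is a blocked triple with $\sum_j\alpha_j\rho_j=0$ and $\alpha>0$. It spans the plane, since no two of its members point in opposite directions. Let $s=\rho_1+\rho_2+\rho_3$, and choose $\ell_i$ with $\ell_i(s-\rho_i)>h_K(\ell_i)$. By Lemma 2(ii), the matrix $Q=(\ell_i(\rho_j))$ has positive off-diagonal entries, and $Q\alpha=0$. Some positive combination of the $\ell_i$ therefore vanishes at every $\rho_j$. After rescaling, we have $\ell_1+\ell_2+\ell_3=0$. But then

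$$\sum_ih_K(\ell_i)<\sum_i\ell_i(s-\rho_i)=-\sum_i\ell_i(\rho_i)\le\sum_ih_K(-\ell_i),$$

which contradicts (3).

Now suppose that $K$ is not centrally symmetric. Changing signs if necessary, we find functionals with $\ell_1+\ell_2+\ell_3=0$ and

$$3\gamma:=\sum_ih_K(-\ell_i)-\sum_ih_K(\ell_i)>0.$$

They span the dual plane, because $\phi$ is linear on each line through the origin. Let $\rho_i$ minimize $\ell_i$ over $K$, and let $s=\sum_i\rho_i$. The three numbers $\ell_i(s-\rho_i)-h_K(\ell_i)-\gamma$ sum to zero, so they are the values $\ell_i(p)$ for some $p\in\mathbb R^2$. Put $\rho_i'=\rho_i-p\in K-p$. For $\{i,j,k\}=\{1,2,3\}$, we have

$$\ell_i(\rho_j'+\rho_k')=\ell_i(s-\rho_i)-2\ell_i(p)=h_{K-p}(\ell_i)+\gamma.$$

Thus the $\rho_i'$ form a blocked triple in $K-p$. The matrix $(\ell_i(\rho_j'))$ has positive off-diagonal entries and zero column sums, so it has a positive null vector $\alpha$. It follows that $\sum_j\alpha_j\rho_j'=0$. As before, the $\rho_j'$ span the plane, so the origin is interior to their convex hull. Hence $p\in\operatorname{int}K$, and $K-p$ lacks the extension property by Proposition 3. □

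**Example 1** For two constraints, the interval spanned by the coefficients has two obvious counterparts. One is a box containing the columns, and by Theorem 4 every box that is a window has the extension property. The other is the convex hull of the columns, and this can fail. Indeed, let $K$ be any triangle with vertices $\rho_1,\rho_2,\rho_3$, and let $0=\sum_i\alpha_i\rho_i$ be a convex combination with $\alpha>0$. The third barycentric coordinate of $\rho_1+\rho_2$ is $-\alpha_3<0$, and similarly for the other pairs. The vertices thus form a blocked triple, and no triangular window has the extension property. □

## 4 Three or More Constraints

With a third constraint, boxes fail too.

**Example 2** Let $K=[-1,1]^3$, $a_1=(-1,1,1)$, $a_2=(1,-1,1)$, $a_3=(1,1,-1)$ and $b=(1,1,1)$. Consider the instance

$$\min\{|y^+|+|y^-| \mid a_1x_1+a_2x_2+a_3x_3+y^+-y^-=b,\ x\in\mathbb Z_+^3,\ y^+,y^-\in\mathbb R_+^3\},$$

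for which $z(b)=0$. Let $F(d)$ be the smaller of $1$ and the $\ell_1$-distance from $d$ to $\{0,a_1,a_2,a_3\}$. Every sum $a_i+a_j$, including those with $i=j$, is at distance at least $1$ from $K$. As in the proof of Theorem 1, it follows that $F$ is feasible for (D$_K$). Yet $F(b)=1$. □

We now show that no other window does better. Throughout this section, $K\subset\mathbb R^m$ is a window and $m\ge3$. The dimension enters through the following lemma, which rests on the connectedness of the sphere $S^{m-2}$.

**Lemma 5** *Let $\ell\ne0$ be a linear functional with range $[\lambda_-,\lambda_+]$ on $K$, and let $Z=\{x\in\partial K\mid\lambda_-<\ell(x)<\lambda_+\}$.*

*(i) The restriction of $\ell$ to $\partial K$ has no local extremum in $Z$. Any $x,y\in Z$ with $\ell(x)>\ell(y)$ are joined by a path in $Z$ along which $\ell$ strictly decreases.*

*(ii) Every $p\in\operatorname{int}K$ is the midpoint of two points of $Z$ at which $\ell$ equals $\ell(p)$.*

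**Proof.** Identify the unit sphere of $\ker\ell$ with $S^{m-2}$.

(i) Join a minimizer of $\ell$ on $K$ to the origin, and the origin to a maximizer, by line segments. This gives a continuous path $q(t)\in\operatorname{int}K$ with $\ell(q(t))=t$ for $\lambda_-<t<\lambda_+$. Send $(t,e)$ to the unique point of $\partial K$ on the ray $q(t)+\mathbb R_+e$. This is a homeomorphism from $(\lambda_-,\lambda_+)\times S^{m-2}$ onto $Z$, under which $\ell$ becomes the first coordinate. Both claims follow, the second because $S^{m-2}$ is path-connected.

(ii) Let $r(e)$ be the distance from $p$ to $\partial K$ in the direction $e\in S^{m-2}$. The function $r(e)-r(-e)$ is continuous and odd, so it has a zero. □

We will compare $K$ with its reflection $s-K$ for a point $s\in\partial K$. The next lemma lets us choose $s$ so that the two boundaries have no open piece in common.

**Lemma 6** *There is an $s\in\partial K$ such that $\{x\in\partial K\mid s-x\in\partial K\}$ has empty interior relative to $\partial K$.*

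**Proof.** Suppose not. Then $\partial K$ is the union of the closed sets $\{s\in\partial K\mid s-U\subseteq\partial K\}$, where $U$ ranges over a countable base of nonempty relatively open subsets of $\partial K$. By Baire's theorem, there are nonempty relatively open $U,V\subseteq\partial K$ with $V-U\subseteq\partial K$.

Fix $s\in V$ and $u\in U$, and let $\ell\neq0$ attain its maximum $\lambda_+$ over $K$ at $s-u$. Then $s$ maximizes $\ell$ over $V$, and $u$ minimizes $\ell$ over $U$. By Lemma 5(i), both $\ell(s)$ and $\ell(u)$ lie in $\{\lambda_-,\lambda_+\}$. Hence $\lambda_+=\ell(s)-\ell(u)$ is either $0$ or $\pm(\lambda_+-\lambda_-)$. This is impossible, since $\lambda_-<0<\lambda_+$. □

**Theorem 7** *If $m\ge3$, then every window $K\subset\mathbb R^m$ contains vectors $\rho_1,\rho_2,\rho_3$ such that*

$$\rho_1+\rho_2+\rho_3\in K\quad\text{and}\quad\rho_1+\rho_2,\ \rho_1+\rho_3,\ \rho_2+\rho_3\notin K.$$

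*Consequently, no window has the extension property, and weak duality for (D$_K$) fails by an arbitrarily large amount on instances with three integer variables.*

**Proof.** Take $s$ as in Lemma 6, and let $\ell$ be a linear functional with $\ell(s)=h_K(\ell)=1$. Define the open set

$$G=\{x\in\operatorname{int}K\mid s-x\notin K\}.$$

If $s\in G+G+G$, then the three summands have the required properties. We assume that $s\notin G+G+G$ and derive a contradiction. Let

$$E=\partial K\cap\operatorname{cl}G\quad\text{and}\quad E'=\partial K\cap(s-\operatorname{cl}G),$$

and let $\delta>0$ be such that $K$ contains the Euclidean ball of radius $\delta$ about the origin.

1. *We have $E\cup E'=\partial K$.* Both sets are closed, so by the choice of $s$, it suffices to consider $x\in\partial K$ with $s-x\notin\partial K$. If $s-x\notin K$, then the interior points of $K$ near $x$ are in $G$, so $x\in E$. If $s-x\in\operatorname{int}K$, then $s-y\in G$ for all $y\notin K$ near $x$, so $x\in E'$.

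2. *If $x\in E$, $y\in E'$ and $\|x-y\|_2<\delta$, then $\ell(x)\le\ell(y)$.* Otherwise, a small perturbation gives points with $x\in G$, $s-y\in G$, $\|x-y\|_2<\delta$ and $\ell(x)>\ell(y)$. Then $y-x\in\operatorname{int}K$ and $\ell(s-(y-x))>1$, so $y-x\in G$. The identity $s=x+(s-y)+(y-x)$ contradicts our assumption.

3. *Every $y\in Z$ with $\ell(y)<\frac12$ belongs to $E$.* By Lemma 5(ii), applied at $s/2$, there are points $x$ and $s-x$ of $Z$ at which $\ell$ equals $\frac12$. If $x\notin E$, then $x\in E'$, and so $s-x\in E$. Thus some $x_0\in E$ has $\ell(x_0)=\frac12$. By Lemma 5(i), there are points $x_0,x_1,\dots,x_k=y$ of $Z$ along which $\ell$ strictly decreases, with consecutive points at distance less than $\delta$. If $x_i\in E$, then $x_{i+1}\notin E'$ by Step 2, so $x_{i+1}\in E$ by Step 1. Hence $y\in E$.

4. *We have $s\in G+G+G$.* Consider the open set $O=\{2p\mid p\in\operatorname{int}K,\ \ell(p)<\frac12\}$. By Lemma 5(ii) and Step 3,
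$$O\subseteq E+E\subseteq\operatorname{cl}(G+G).$$
Apply Lemma 5(ii) at $s/3$ to obtain points $s/3\pm w\in Z$ with $\ell(w)=0$. By Step 3, the point $\rho=s/3+w$ lies in $\operatorname{cl}G$. The point $(s-\rho)/2=s/3-w/2$ is interior to $K$, and $\ell$ equals $\frac13$ there, so $s-\rho\in O$. It follows that the open set $O\cap(s-G)$ is nonempty. Being contained in $\operatorname{cl}(G+G)$, it meets $G+G$.

Step 4 is the desired contradiction. The remaining assertions follow from Lemma 2(i) and from Theorem 1 with $k=3$. □

## 5 Enlarging the Window

In view of Theorem 7, we must impose subadditivity on a set larger than the one on which we want an extension. For a window $K$, let

$$\tau(K)=\inf\{R\ge1\mid RK\text{ certifies }K\}.$$

The infimum is attained when it is finite, since each family has only finitely many bracketings. Thus $K$ has the extension property exactly when $\tau(K)=1$. We first find the worst case.

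**Theorem 8** *Every window $K\subset\mathbb R^m$ satisfies $\tau(K)\le m$. For every $m$, the supremum of $\tau(K)$ over windows in $\mathbb R^m$ equals $m$.*

**Proof.** For the upper bound, we use the vertex argument of Grinberg and Sevastyanov [1980], with an extra variable to account for a nonzero sum. Let $\rho_1,\dots,\rho_k$ be a $K$-partition of $d\in K$. Call $J\subseteq\{1,\dots,k\}$ *good* if there are $\lambda\in[0,1]^J$ and $t\in[0,1]$ such that

$$\sum_{j\in J}\lambda_j\rho_j=td\quad\text{and}\quad\sum_{j\in J}(1-\lambda_j)+t\le m.\tag4$$

The full index set is good, with $\lambda=\mathbf1$ and $t=1$. For any good $J$,

$$\sum_{j\in J}\rho_j=\sum_{j\in J}(1-\lambda_j)\rho_j+td\in mK.$$

Sums of at most $m$ members also lie in $mK$. To obtain a bracketing in $mK$ that splits off one member at a time, it therefore suffices to show that a good set $J$ with $|J|\ge m+1$ has a good subset with one element fewer.

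As $(\lambda,t)$ is scaled down to zero, the left side of the inequality in (4) moves continuously to $|J|$, so it takes the value $m+1$. Hence the polytope

$$\Big\{(\lambda,t)\in[0,1]^J\times\mathbb R_+\;\Big|\;\sum_{j\in J}\lambda_j\rho_j=td,\ \sum_{j\in J}(1-\lambda_j)+t=m+1\Big\}$$

contains a point with $t\le1$. Take a vertex that minimizes $t$. At most $m+1$ of its coordinates are not at one of their bounds. Suppose that every $\lambda_j$ is positive, so that each term $1-\lambda_j$ is less than $1$. If $t=0$, then at most $m+1$ of these terms are nonzero. If $0<t\le1$, then at most $m$ of them are nonzero. In both cases, $\sum_j(1-\lambda_j)+t<m+1$, a contradiction. So some $\lambda_j$ is zero, and deleting $j$ leaves a good set.

For the lower bound, we may assume that $m\ge2$. Let $e_1,\dots,e_m$ be the unit vectors, let $N$ be a positive integer, and put

$$K=\operatorname{conv}\{e_1,\dots,e_m,-\mathbf1/N\}.$$

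The unit vectors and $N$ copies of $-\mathbf1/N$ form a $K$-partition of $0$. Take a bracketing in $RK$, and consider the lowest node that has every $e_i$ below it. Each of its two children misses some $e_i$. If a child has $t$ copies of $-\mathbf1/N$ below it, then the corresponding coordinate of its sum is $-t/N$. All coordinates are at least $-R/N$ on $RK$, so $t\le R$.

The node itself therefore has at most $2R$ copies below it, and the coordinates of its sum add up to at least $m(1-2R/N)$. The sum of the coordinates is at most $R$ on $RK$. Hence $R\ge mN/(N+2m)$, which tends to $m$ as $N\to\infty$. □

Our lower bounds for individual windows also come from adding many copies of a small vector, a device used by Ambrus et al. [2016] for subset sums in the $\ell_1$ norm. Let $\Theta_N=\{j/(3N)\mid j=N+1,\dots,2N\}$, which is a subset of $(\frac13,\frac23]$.

**Lemma 9** *Suppose that $W$ certifies $K$. Let $v_1,\dots,v_k\in K$ have sum $\sigma$, and let $N$ be a positive integer with $-\sigma/(3N)\in K$. Then there are $X\subseteq\{1,\dots,k\}$ and $\theta\in\Theta_N$ such that $\sum_{i\in X}v_i-\theta\sigma\in W$.*

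**Proof.** Add $3N$ copies of $-\sigma/(3N)$ to obtain a $K$-partition of $0$, and take a bracketing in $W$. Starting at the root, move repeatedly to a child that has at least half of the copies below its parent. The first node reached with at most $2N$ copies has more than $N$ of them, and its sum has the required form. □

When $K=-K$, let $\|\cdot\|$ be the norm with unit ball $K$. The *vector balancing constant* of $K$ is

$$\beta(K)=\sup_{k\ge1}\ \sup_{v_1,\dots,v_k\in K}\ \min_{\varepsilon\in\{-1,1\}^k}\Big\|\sum_i\varepsilon_iv_i\Big\|.$$

The upper bound below is the halving argument of Jansen and Rohwedder [2019]. The lower bound shows that no other way of bracketing can improve on it by more than a constant factor.

**Theorem 10** *If $K=-K$ is a window, then $\frac13\beta(K)\le\tau(K)\le\beta(K)+1$.*

**Proof.** Write $\beta=\beta(K)$ and $\tau=\tau(K)$.

1. $\beta\le3\tau$: Given $v_1,\dots,v_k\in K$, change their signs so that $\sigma=\sum_iv_i$ has the least norm among all signed sums. Lemma 9 gives $X$ and $\theta\in(\frac13,\frac23]$ such that $e=\sum_{i\in X}v_i-\theta\sigma$ has norm at most $\tau$. Reversing the signs on $X$ produces the signed sum $(1-2\theta)\sigma-2e$. By minimality, $\|\sigma\|\le\frac13\|\sigma\|+2\tau$, and so $\|\sigma\|\le3\tau$.

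2. $\tau\le\beta+1$: We show by induction on its size that a family in $K$ whose sum $s$ satisfies $\|s\|\le\beta+1$ has a bracketing in $(\beta+1)K$. Suppose it has at least two members. If $\|s\|\le\beta$, split off any one of them. Otherwise, take a signed sum $e$ with $\|e\|\le\beta$. The signs are not all equal, so they divide the family into two nonempty parts with sums $(s\pm e)/2$. In either case, both parts have sums of norm at most $\beta+1$, and the induction hypothesis applies. □

Finally, we show that the factor grows with the dimension for every window, symmetric or not. For windows symmetric about the origin, a set $W$ of a different shape, even a non-convex one, cannot avoid this growth. The proof combines Lemma 9 with a volume argument of the kind used for vector balancing by Banaszczyk [1993].

**Theorem 11** *Let $K\subset\mathbb R^m$ be a window.*

*(i) If $K=-K$ and $W$ certifies $K$, then $\operatorname{vol}W\ge(\sqrt m/50)^m\operatorname{vol}K$.*

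*(ii) In all cases, $\tau(K)\ge\sqrt m/100$.*

**Proof.** After a linear transformation, the Euclidean unit ball $B$ is the ellipsoid of least volume containing $U=\operatorname{conv}(K\cup-K)$. By the theorem of John [1948], there are unit vectors $p_i\in U$ and weights $w_i>0$ with $\sum_iw_ip_ip_i^\top=\mathrm{Id}$. The $p_i$ are extreme points of $U$, so after changing signs we may assume that they lie in $K$.

The weights sum to $m$, and the weighted average of the squared distances from the $p_i$ to any subspace of dimension $k$ is $(m-k)/m$. Choosing among the $p_i$ greedily, as in Dvoretzky and Rogers [1950], we obtain $u_1,\dots,u_m\in K$ with

$$|\det(u_1,\dots,u_m)|\ge(m!/m^m)^{1/2}\ge e^{-m/2}.$$

For $X\subseteq\{1,\dots,m\}$ and $\theta\in[\frac13,\frac23]$, define the linear map

$$T_{X,\theta}(y)=\sum_{i\in X}y_iu_i-\theta\sum_{i=1}^my_iu_i.$$

Its determinant is at least $3^{-m}e^{-m/2}$ in absolute value. Let $N=\lceil m/3\rceil$. Suppose that $Y$ is a closed set such that

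$$[0,1]^m\subseteq\bigcup_{X}\ \bigcup_{\theta\in\Theta_N}T_{X,\theta}^{-1}(Y).\tag5$$

Comparing volumes gives $1\le2^mN\,3^me^{m/2}\operatorname{vol}Y$. Since $\operatorname{vol}B\le(2\pi e/m)^{m/2}$, $N\le1.2^m$ and $1.2\cdot6e\sqrt{2\pi}<50$, we obtain

$$\operatorname{vol}Y\ge(\sqrt m/50)^m\operatorname{vol}B.\tag6$$

For $y\in[0,1]^m$, we now apply Lemma 9 to the vectors $v_i=y_iu_i\in K$. Their sum $\sigma$ lies in $mK\subseteq mB$.

(i) If $K=-K$, then $-\sigma/(3N)\in K$. Hence (5) holds with $Y=W$, and the claim follows from (6) because $K\subseteq B$.

(ii) In general, Lemma 9 with a sufficiently large integer in place of $N$ gives $X$ and $\theta\in(\frac13,\frac23]$ with $T_{X,\theta}(y)\in\tau(K)B$. Rounding $\theta$ up to an element of $\Theta_N$ changes it by at most $1/m$, which moves $T_{X,\theta}(y)$ by at most $\|\sigma\|_2/m\le1$. Hence (5) holds with $Y=(\tau(K)+1)B$. By (6), $2\tau(K)\ge\tau(K)+1\ge\sqrt m/50$. □

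**Example 3** For the Euclidean ball, $\beta\le\sqrt m$ (see Beck [1983]). Thus $\tau\le\sqrt m+1$, and Theorem 11(ii) is tight up to the constant. We also have $\beta=O(\sqrt m)$ for the cube (Spencer [1985]) and for every zonotope centered at the origin (Reis [2026]), so $\tau=\Theta(\sqrt m)$ for these windows. For the cross-polytope, the unit vectors show that $\beta\ge m$, and therefore $m/3\le\tau\le m$.

In particular, consider the class of MILPs with $m$ constraints whose coefficients and right-hand sides are rational numbers in $[-\Delta,\Delta]$. The least half-width of a cube $W\supseteq[-\Delta,\Delta]^m$, centered at the origin, for which (D$_W$) satisfies weak duality throughout this class is $\Delta$ for $m\le2$. It is strictly larger than $\Delta$ for $m\ge3$, and it grows as $\Theta(\sqrt m\,\Delta)$. □

## 6 Conclusion

We have determined how far maximal subadditive extension from a compact convex neighborhood of the origin reaches beyond a single constraint. It carries over to two constraints on centrally symmetric sets and fails on every such neighborhood from three constraints on. It is restored by a dilation whose factor lies between $\sqrt m/100$ and $m$. Our arguments use the convexity of $K$, and we do not know whether some compact non-convex neighborhood of the origin in $\mathbb R^3$ has the extension property. We also leave open the exact value of $\tau$ for the cube and the Euclidean ball, and whether there is an analogue of Theorem 10 for windows that are not symmetric about the origin.
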